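# Internal noise threshold for bistability in networks of rate neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of $N$ rate neurons with unit relaxation rate, gains in $[0,1]$ and additive white internal noise of intensity $D$. If every neuron has at most $d$ inputs and $D>d/4$, the whole network forgets any bounded initial state within a time of order $\log N$. This holds for every wiring, for synapses of any sign and strength, and for arbitrary measurable gains. For directed Erdős–Rényi networks of large mean degree $d\le N^{o(1)}$, we show that the threshold is asymptotically $d/2\pi$. Above it, no choice of gains keeps a macroscopic trace of the initial state in the expected rates. Below it, strong uniform excitation sustains a low and a high state for a time exponential in $N/D$. Thus, at large in-degree, no architecture improves on the noise tolerance of random wiring by more than a factor $\pi/2+o(1)$.

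## I. Introduction

Cortical neurons fire irregularly, yet a population of them can hold a level of activity for much longer than the relaxation time of a single cell. A theory of such populations should say how noisy the units may be before this ability is lost. Klinshov and Franović [1] considered a random network of rate neurons with external noise, which enters the gain function, and internal noise, which is added to the rate. Their mean-field model has a low and a high state at strong coupling. External noise shifts the bistable region, whereas internal noise drops out of the equation for the mean rate in the thermodynamic limit. They proposed clustered networks as the next step, and clustering is known to alter the collective dynamics considerably [2, 3].

Internal noise drops out because the number of inputs per neuron diverges while the noise stays fixed. With finitely many inputs, the roles of the two noises are reversed. Stronger synapses outweigh external noise, but they amplify the internal noise of the presynaptic neurons together with the signal. We therefore ask whether there is a level of internal noise that no network design can overcome, and how close random wiring comes to it.

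Contraction arguments do not answer this question, since they restrict the product of the coupling and the slope of the gain. A noisy analog network of fixed size does eventually forget [4], but so does a bistable one, and the issue is how the time depends on $N$. Cluster expansions allow irregular drifts, provided the interaction is sufficiently weak [5]. The closest method for diffusions is the entropy percolation of Lacker, Yeung and Zhou [6]. It treats pairwise interactions with bounded row sums, and its time-uniform version assumes a log-Sobolev inequality.

For Boolean gates the question goes back to von Neumann [7]. Evans and Schulman [8] bounded the information carried by any noisy circuit. Their method, which has roots in work of Dawson [9], was extended to general acyclic networks by Polyanskiy and Wu [10]. Exact thresholds are known for formulas of odd fan-in [11, 12] and for majority gates on random layered graphs [13]. These results do not transfer to leaky neurons by discretizing time. Each step passes the unbounded variable $r_i$ to its own next value, and this channel has contraction coefficient one.

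We remove this obstacle by writing each rate exactly as a sum of packets of finite lifetime, each of which is a weak channel with bounded input. The Evans–Schulman induction then gives the condition $D>d/4$ for arbitrary wiring. On trees and at large $D$, a separate argument improves the constant from $1/4$ to $1/2\pi+o(1)$, and random networks of large degree attain this value. We are not aware of an earlier bound for such diffusions that is independent of the gains and has the optimal order in $d$.

Section II introduces the model and the packet representation. Section III proves the bound for arbitrary wiring. Section IV treats trees and random networks above the threshold, and Sec. V establishes bistability below it. Section VI discusses the results and their limits.

## II. Derivation of the packet representation

Let $A=(a_{ij})\in\{0,1\}^{N\times N}$ be the adjacency matrix, with self-connections allowed. Neuron $i$ has the set of inputs $\partial i=\{j:a_{ij}=1\}$ and the in-degree $k_i=|\partial i|$. The rates obey

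$$dr_i=\big[-r_i+h_i(t,r_{\partial i})\big]dt+\sqrt{2D}\,dW_i,\qquad r(0)=x. \tag{1}$$

Here $D>0$, the $W_i$ are independent Brownian motions, and the *gains* $h_i$ are arbitrary Borel functions with values in $[0,1]$. By Girsanov's theorem, Eq. (1) has a unique weak solution, which is Markov. A relaxation rate $\lambda$ and a gain range of length $K$ reduce to this case with $D$ replaced by $\lambda D/K^2$.

The model of [1] has $h_i=\mathcal H(\kappa\sum_ja_{ij}r_j+I+\sqrt{2B}\zeta_i)$. If the external noise $\zeta$ has measurable paths and is independent of $W$, all our upper bounds apply after conditioning on it. White noise has no pathwise meaning inside $\mathcal H$. We represent it by the averaged gain $\mathcal H_B(u)=\mathbb E\,\mathcal H(u+\sqrt{2B}Z)$, with $Z$ standard normal. The additional multiplicative white term kept in the expansion of [1] is not included.

**Table I.** Notation.

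| Symbol | Meaning |
|---|---|
| $R=N^{-1}\sum_i r_i$ | mean rate |
| $P_t^S(x)$ | law of $(r_i(t))_{i\in S}$ started from $x$ |
| $\mathrm{TV}$ | total variation distance, with values in $[0,1]$ |
| $\varphi$ | standard Gaussian density, in any dimension |
| $\Phi$ | standard normal distribution function |

Integrating Eq. (1) gives $r_i=m_i+\sqrt D z_i$, where

$$m_i(t)=e^{-t}x_i+\int_0^te^{s-t}h_i\,ds,\qquad z_i(t)=\sqrt2\int_0^te^{s-t}dW_i. \tag{2}$$

Fix $t>0$ and an integer $M$, and put $q=e^{-t/M}$. Freezing the gains on each of $M$ equal time steps gives the chain

$$r^{n+1}_j=qr^n_j+(1-q)h_j^n+\sqrt{D(1-q^2)}\,Z^n_j,\qquad h_j^n=h_j(nt/M,r^n_{\partial j}), \tag{3}$$

with independent standard normal $Z_j^n$.

It suffices to prove total variation bounds for this chain and let $M\to\infty$. Indeed, both the frozen and the original process have Girsanov densities with respect to the process with zero gains. If the bounded integrands converge in measure, the densities converge in probability, and hence in $L^1$ because they have mean one. This covers continuous gains. Borel gains are limits almost everywhere of continuous gains with the same inputs and range. The same argument applies to this limit, since the process with zero gains has a density at positive times.

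A *packet* is a triple $c=(j,b,\ell)$ with $0\le b<\ell\le M$. It belongs to neuron $j$, is born at step $b=b_c$, and is *alive* at the steps $b<n\le\ell$. Its mass is

$$\mu_c=(1-q)^2q^{\ell-b-1}\quad(\ell<M),\qquad \mu_c=(1-q)q^{M-b-1}\quad(\ell=M).$$

For $b<n\le M$ we then have

$$\sum_{\ell\ge n}\mu_{(j,b,\ell)}=(1-q)q^{n-b-1}. \tag{4}$$

In particular, the packets of one neuron alive at a given step have total mass at most one. Take independent standard normal variables $\xi_c$ and standard Brownian bridges $\beta_j$ on $[0,1]$. Define recursively

$$Y_c=\mu_ch_j^b+\sqrt{D\mu_c}\,\xi_c,\qquad U_j^n=q^nx_j+\sqrt D\,\beta_j(q^n),$$

$$r_j^n=U_j^n+\sum_{b<n\le\ell}Y_{(j,b,\ell)}. \tag{5}$$

**Lemma 1.** *The process (5) has the same law as the chain (3).*

*Proof.* By Eq. (4), both processes solve

$$r_j^n=q^nx_j+\sum_{b<n}(1-q)q^{n-b-1}h_j^b+G_j^n,$$

where the $G_j$ are independent centered Gaussian processes. This recursion determines $r$ from $G$. For $n\le n'$, the covariance of $G^n_j$ and $G^{n'}_j$ in (5) is

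$$Dq^{n'}(1-q^n)+Dq^{n'-n}(1-q^n)=Dq^{n'-n}(1-q^{2n}),$$

as it is in (3). ∎

For a stationary Ornstein–Uhlenbeck process alone, such a decomposition is known as the upstairs or trawl representation [14, 15]. What matters here is that the drive splits over the packets in the same proportions as the noise variance.

We shall use two Gaussian formulas. If $f$ is a bounded random vector with mean $\bar f$, then

$$\mathbb E\varphi(y-f)\ge e^{-\mathbb E|f-\bar f|^2/2}\varphi(y-\bar f),\qquad \int\frac{\varphi(y-u)\varphi(y-v)}{\varphi(y-\bar f)}\,dy=e^{\langle u-\bar f,\,v-\bar f\rangle}. \tag{6}$$

The first is Jensen's inequality, and the second follows by completing the square.

## III. Loss of memory for arbitrary connectivity

**Theorem 1.** *Let the wiring and the gains be arbitrary, let $t>0$, and let $S$ be any set of neurons.*

*(a) For $x,x'\in\mathbb R^N$ and $w_j=1+(x_j-x_j')^2/4D$,*

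$$\mathrm{TV}\big(P_t^S(x),P_t^S(x')\big)^2\le e^{-t}\sum_{i\in S}\big(e^{tA/4D}w\big)_i. \tag{7}$$

*In particular, if all in-degrees or all out-degrees are at most $d$, then*

$$\mathrm{TV}\big(P_t^S(x),P_t^S(x')\big)^2\le N\Big(1+\frac{\|x-x'\|_\infty^2}{4D}\Big)e^{-(1-d/4D)t}. \tag{8}$$

*(b) Let $\tilde P$ refer to a network whose gains differ from the given ones only on a set $\Gamma$ of neurons. Let $A_\Gamma$ be $A$ with the rows in $\Gamma$ set to zero. Then*

$$\mathrm{TV}\big(P_t^S(x),\tilde P_t^S(x)\big)^2\le\sum_{i\in S}\sum_{n\ge0}\frac{(t/4D)^{n+1}}{(n+1)!}\big(A_\Gamma^n\mathbf 1_\Gamma\big)_i. \tag{9}$$

The set $S$ may be the entire network. Thus, for $D>d/4$, no readout can distinguish two bounded initial states after a time of order $(1-d/4D)^{-1}\log N$. Part (b) will be needed in Sec. IV.

We prove both parts together. Let a uniform sign $X$, independent of the noise, select which of the two systems is run in the representation (5). In part (a) put $\Gamma=\emptyset$. In part (b) put $x'=x$ and $w=0$.

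A *node* is either a packet $c$, with observation $Y_c$, or an *initial node* $(j,n)$, with observation $(U_j^{n'})_{n'\ge n}$. Let $T(j,n)$ consist of $(j,n)$ and the packets of $j$ alive at step $n$. These nodes determine $r_j^n$. For a packet $c=(j,b,\ell)$ put $\mathrm{pa}(c)=\bigcup_{l\in\partial j}T(l,b)$. For a set $F$ of nodes with observations $Y_F$, define

$$V(F)=\mathbb E\big[\mathbb E(X\mid Y_F)^2\big]\in[0,1].$$

The distance between the two conditional laws of $Y_F$ equals $\mathbb E|\mathbb E(X\mid Y_F)|$, so its square is at most $V(F)$.

The next lemma is the Evans–Schulman step [8, 10], written for this quadratic measure of information (cf. [16]).

**Lemma 2.** *There is $\eta=\eta(M,D)$, tending to $1/4D$ as $M\to\infty$, with the following property. Suppose that $c\notin F$ is a packet of neuron $j$, and no packet of $F$ is born later than $c$. Then*

$$V(F\cup\{c\})-V(F)\le\begin{cases}\eta\mu_c\big[V(F\cup\mathrm{pa}(c))-V(F)\big],&j\notin\Gamma,\\ \eta\mu_c,&j\in\Gamma.\end{cases}$$

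*Proof.* Let $\mathcal G$ be generated by $Y_F$ and $Y_{\mathrm{pa}(c)}$, and also by $X$ if $j\in\Gamma$. Put $g=\mathbb E(X\mid\mathcal G)$. The value $h_j^{b_c}$ is $\mathcal G$-measurable. The noise $\xi_c$ is independent of $(X,\mathcal G)$, since it affects only $c$ and packets born later. Hence $\mathbb E(X\mid Y_F,Y_c)=\mathbb E(g\mid Y_F,Y_c)$.

Condition on $Y_F$. Put $a=\mu_c/D$ and $f=\sqrt a\,h_j^{b_c}$, so that observing $Y_c$ amounts to observing $f+\xi_c$. Let $p$ be the density of this variable. We have $(f-\bar f)^2\le a$ and $\operatorname{Var}f\le a/4$. The Cauchy–Schwarz inequality and Eq. (6) give

$$\begin{aligned}\operatorname{Var}\mathbb E(g\mid Y_c)&=\int\frac{\operatorname{Cov}(g,\varphi(y-f))^2}{p(y)}\,dy\\ &\le e^{a/8}\operatorname{Var}(g)\int\frac{\mathbb E[\varphi(y-f)-\varphi(y-\bar f)]^2}{\varphi(y-\bar f)}\,dy\\ &=e^{a/8}\operatorname{Var}(g)\big(\mathbb Ee^{(f-\bar f)^2}-1\big)\le\tfrac14e^{a/8}(e^a-1)\operatorname{Var}(g).\end{aligned}$$

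The last step uses convexity of the exponential on $[0,a]$. Since $\mu_c\le1-q\to0$, the prefactor is at most $\eta\mu_c$ for a suitable $\eta\to1/4D$.

Now average over $Y_F$. The left side becomes $V(F\cup\{c\})-V(F)$. The variance of $g$ becomes $V(F\cup\mathrm{pa}(c))-V(F)$ if $j\notin\Gamma$, and is at most one in any case. ∎

*Proof of Theorem 1.* Take $M$ so large that $\eta\mu_c\le1$ for all $c$. Give the initial node $(j,n)$ the weight $\omega(j,n)=w_jq^n$. Give a packet of neuron $j$ the weight $\omega(c)=\eta\mu_c\,\omega(\mathrm{pa}(c))$ if $j\notin\Gamma$, and $\omega(c)=\eta\mu_c$ otherwise. The weight of a set is the sum of the weights of its nodes. We claim that $V(F)\le\omega(F)$ for every $F$.

Suppose first that $F$ contains only initial nodes. For each neuron $j$ that occurs, let $n_j$ be the least $n$ with $(j,n)\in F$. The variable $U_j^n$ is the value at time $q^n$ of a bridge from $0$ to $x_j$. Given its value at time $q^{n_j}$, the law of the earlier part of the bridge does not depend on $x_j$. The independent Gaussian variables $U_j^{n_j}$ are therefore sufficient for $X$. Observing them is equivalent to observing $sX+Z$, where

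$$s^2=\sum_{j:\,x_j\ne x'_j}\frac{(x_j-x_j')^2}{4D}\,\frac{q^{n_j}}{1-q^{n_j}}\in[0,\infty].$$

For finite $s$ we get $V(F)=\mathbb E\tanh(s^2+sZ)\le s^2$, because $\tanh$ is odd and 1-Lipschitz. Hence $V(F)\le\min(1,s^2)$. The claim now follows from subadditivity of $\min(1,\cdot)$ and the elementary inequality

$$\min\Big(1,\frac{Kq^n}{1-q^n}\Big)\le(1+K)q^n,\qquad K>0. \tag{10}$$

For general $F$, order the packets by birth step, breaking ties arbitrarily, and use induction on the last packet $c$ of $F$. Write $F'=F\setminus\{c\}$. The induction hypothesis applies to both $F'$ and $F'\cup\mathrm{pa}(c)$. If the neuron of $c$ is outside $\Gamma$, Lemma 2 gives

$$V(F)\le(1-\eta\mu_c)\,\omega(F')+\eta\mu_c\big[\omega(F')+\omega(\mathrm{pa}(c))\big]=\omega(F).$$

Otherwise it gives $V(F)\le\omega(F')+\eta\mu_c=\omega(F)$. This proves the claim.

Put $\Omega_j^n=\omega(T(j,n))$. By the claim, the squared distance between the two laws of $r_S^M$ is at most $\sum_{i\in S}\Omega_i^M$. By Eq. (4),

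$$\Omega^{n+1}=q\,\Omega^n+(1-q)\eta\,(A_\Gamma\Omega^n+\mathbf 1_\Gamma),\qquad\Omega^0=w.$$

As $M\to\infty$, the vector $\Omega^M$ converges to

$$e^{-t}e^{tA_\Gamma/4D}w+\frac1{4D}\int_0^te^{-s}e^{sA_\Gamma/4D}\mathbf 1_\Gamma\,ds.$$

This proves Eqs. (7) and (9). Either degree condition gives $\sum_i(A^nw)_i\le Nd^n\max_jw_j$, which yields Eq. (8). ∎

## IV. Analysis of the threshold in the thermodynamic limit

Theorem 1 allows a neuron to pass on all the information in its inputs. When the inputs are independent and individually weak, their combined evidence is nearly Gaussian, and a bounded gain passes on only a fraction $2/\pi$ of it. This factor is familiar from majority gates [12]. In continuous time one must also show that temporal correlations of the inputs cannot recover the loss. We do so by controlling observations at any number of times simultaneously.

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there is $D_0(\varepsilon)$ with the following property. Suppose that $D\ge D_0$, that every neuron projects to at most one neuron, and that there are no directed cycles. Put $\theta=(1+\varepsilon)/2\pi$ and $v_j=1+k_j/4D$. Then, for arbitrary gains and $\|x-x'\|_\infty\le1$,*

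$$\mathrm{TV}\big(P_t^{\partial i}(x),P_t^{\partial i}(x')\big)^2\le\frac4\varepsilon\,e^{-t}\big(e^{t\theta A/D}v\big)_i. \tag{11}$$

*Proof.* Choose $D_0\ge100$ such that

$$(1+\varepsilon/3)\big((2\pi)^{-1/2}+5D_0^{-1/2}\big)^2\le\theta.$$

We work with the representation (5). Define

$$Q_i^n=\frac4\varepsilon v_iq^n+\frac\theta D\sum_{j\in\partial i}\sum_{b<n}(1-q)q^{n-b-1}Q_j^b.$$

As $M\to\infty$, $Q_i^M$ tends to the right side of Eq. (11).

For steps $n_1,\dots,n_k$, not necessarily distinct, let $\tau_i(n_1,\dots,n_k)$ be the distance between the two laws of $(r^{n_1}_{\partial i},\dots,r^{n_k}_{\partial i})$. We prove that for all $k\ge1$,

$$\tau_i(n_1,\dots,n_k)^2\le C_k\sum_{a=1}^kQ_i^{n_a},\qquad C_1=1,\quad C_k=e^k\ \ (k\ge2). \tag{12}$$

The case $k=1$, $n_1=M$ gives the theorem. The claim is trivial if $i$ has no inputs. By induction along the tree, assume it for all $j\in\partial i$.

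*Step 1: separating the initial state.* For $j\in\partial i$, let $\mathcal C_j$ be the set of packets of $j$ alive at some $n_a$. Its mass is at most $k$. Write

$$\mathbf Y_j=\big(Y_c/\sqrt{D\mu_c}\big)_{c\in\mathcal C_j}=f_j+\boldsymbol\xi_j,\qquad f_j=\big(\sqrt{\mu_c/D}\;h_j^{b_c}\big)_{c\in\mathcal C_j}.$$

The vector $f_j$ depends only on neurons strictly upstream of $j$. On a tree, all the $U_j$, $f_j$ and $\boldsymbol\xi_j$ with $j\in\partial i$ are therefore independent, under either initial state.

Consequently $\tau_i\le\tau_U+\tau_Y$. Here $\tau_U$ is the distance between the two laws of $(U_j^n)_{j\in\partial i,\,n\ge\min_an_a}$, and $\tau_Y$ is the distance between the two laws of $(\mathbf Y_j)_{j\in\partial i}$. The calculation for initial nodes in Sec. III, with $K=k_i/4D$ in Eq. (10), gives $\tau_U^2\le v_i\sum_aq^{n_a}$.

Put $\Lambda_j=D^{-1}\sum_{c\in\mathcal C_j}\mu_cQ_j^{b_c}$ and $\Lambda=\sum_{j\in\partial i}\Lambda_j$. By Eq. (4),

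$$\frac4\varepsilon\tau_U^2+\theta\Lambda\le\sum_aQ_i^{n_a}. \tag{13}$$

*Step 2: interpolation.* Let $\mathbb E,\mathbb E'$ denote expectations under the two initial states, and let $p_j,p_j'$ be the corresponding densities of $\mathbf Y_j$. For $u\in(0,1)$, let $\mathbb E_u$ refer to independent $f_j$, each drawn from the mixture of its two laws with weights $u$ and $1-u$. The variables

$$s_j=\frac{p_j-p_j'}{up_j+(1-u)p_j'}(\mathbf Y_j)$$

are independent and centered under $\mathbb E_u$. Differentiating the product density in $u$ gives

$$\tau_Y\le\frac12\int_0^1\mathbb E_u\Big|\sum_js_j\Big|\,du. \tag{14}$$

Put $\bar f_j=\mathbb E_uf_j$, and note that $\mathbb E_u|f_j-\bar f_j|^2\le k/4D$. Applying Eq. (6) and expanding the exponential, we get

$$\mathbb E_us_j^2\le e^{k/8D}\sum_{n\ge1}\frac1{n!}\big|(\mathbb E-\mathbb E')(f_j-\bar f_j)^{\otimes n}\big|^2.$$

The first term is $|g_j|^2$, where $g_j=(\mathbb E-\mathbb E')f_j$. Since the gains lie in $[0,1]$, the induction hypothesis gives $|g_j|^2\le\Lambda_j$.

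For $n\ge2$, a product of centered gains lies in $[-1,1]$. The tensor entry indexed by $(c_1,\dots,c_n)$ therefore has absolute value at most

$$2\tau_j(b_{c_1},\dots,b_{c_n})\prod_l\sqrt{\mu_{c_l}/D}.$$

By Eq. (12) for $j$, the squared norm of the tensor is at most $4e^nn(k/D)^{n-1}\Lambda_j$. Summing over $n$ yields

$$\mathbb E_us_j^2\le e^{k/8D}\big[|g_j|^2+4e(e^{ek/D}-1)\Lambda_j\big]\le|g_j|^2+(e^{30k/D}-1)\Lambda_j. \tag{15}$$

In the last step we used $|g_j|^2\le\Lambda_j$, Bernoulli's inequality $1+4e(e^y-1)\le e^{4ey}$, and $4e^2+1/8<30$.

*Step 3: several observation times.* Equations (14) and (15) give $\tau_Y^2\le\frac14e^{30k/D}\Lambda$. For $k\ge2$ and $D\ge100$ we have $\frac12e^{30k/D}\le e^k/2\pi$. Hence

$$\tau_i^2\le2\tau_U^2+2\tau_Y^2\le2\tau_U^2+e^k\theta\Lambda,$$

and Eq. (13) proves Eq. (12).

*Step 4: one observation time.* Let $k=1$. Put

$$L_j=\langle g_j,\mathbf Y_j-\bar f_j\rangle,\qquad \sigma_j^2=\mathbb E_u\langle g_j,f_j-\bar f_j\rangle^2\le\Lambda_j/4D.$$

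Then $\mathbb E_us_jL_j=(\mathbb E-\mathbb E')L_j=|g_j|^2$ and $\mathbb E_uL_j^2=|g_j|^2+\sigma_j^2$. The remainders

$$\rho_j=s_j-\langle g_j,\boldsymbol\xi_j\rangle=(s_j-L_j)+\langle g_j,f_j-\bar f_j\rangle$$

are independent and centered. By Eq. (15) and $D\ge100$,

$$\mathbb E_u\rho_j^2\le2\big(\mathbb E_us_j^2-|g_j|^2+\sigma_j^2\big)+2\sigma_j^2\le100\Lambda_j/D.$$

The sum $\sum_j\langle g_j,\boldsymbol\xi_j\rangle$ is exactly Gaussian, with mean zero and variance at most $\Lambda$. Equation (14) thus gives

$$\tau_Y\le\big((2\pi)^{-1/2}+5D^{-1/2}\big)\sqrt\Lambda.$$

Finally,

$$\tau_i^2\le(1+3/\varepsilon)\tau_U^2+(1+\varepsilon/3)\tau_Y^2\le\frac4\varepsilon\tau_U^2+\theta\Lambda,$$

and Eq. (13) completes the induction. ∎

We now turn to the *directed Erdős–Rényi network* of mean degree $d$, in which all $a_{ij}$ are independent and equal one with probability $d/N$. Both $d$ and $D$ may depend on $N$. For a given wiring, define its macroscopic memory by

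$$\Delta(t)=\sup_{h}\ \sup_{\|x-x'\|_\infty\le1}\ \frac1N\sum_i\big|\mathbb E_xr_i(t)-\mathbb E_{x'}r_i(t)\big|.$$

The first supremum runs over all gains, so these may be tailored to the wiring. The quantity $\Delta$ bounds the effect of the initial state on the expected mean rate. It also bounds the effect on the expected overlap with any pattern in $[-1,1]^N$.

**Theorem 3.** *For each $\varepsilon\in(0,1)$ there is $d_0(\varepsilon)$ with the following property. Consider directed Erdős–Rényi networks with $d\ge d_0$, $\log d=o(\log N)$ and $D\ge(1+\varepsilon)d/2\pi$. Then, for every $T\ge0$,*

$$\limsup_{N\to\infty}\ \mathbb E_A\sup_{t\ge T}\Delta(t)\le7\varepsilon^{-1/2}e^{-\varepsilon T/8},$$

*where $\mathbb E_A$ averages over the wiring.*

*Proof.* The function $\Delta$ is nonincreasing. To see this, couple the two states at time $s$ so that they share the value $z(s)$ in Eq. (2). They then differ by at most one in each coordinate, and the Markov property gives $\Delta(s+T)\le\Delta(T)$. It remains to bound $\Delta(T)$.

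Fix $L\ge1$. An *upstream walk* from $i$ is a sequence $i=i_0,\dots,i_n$ with $i_l\in\partial i_{l-1}$. Let $\mathcal N_n(i)$ count the self-avoiding ones of length $n$, so that $\mathbb E_A\mathcal N_n(i)\le d^n$. Call $i$ *good* if all its upstream walks of length at most $L$ have different endpoints.

If $i$ is not good, two such walks form a subgraph through $i$ with at most $2L$ vertices and at least as many edges as vertices. By a union bound, this has probability $O_L(d^{2L}/N)$, which tends to zero.

Let $i$ be good, and let $\Gamma$ be the set of neurons exactly $L$ steps upstream. Replace their gains by zero. By Eq. (9), for either initial state, this changes the law of $r_{\partial i}(s)$ by a distance whose square is at most

$$E_1(s)=\frac{(s/4D)^L}{L!}\mathcal N_L(i).$$

In the modified network, the neurons at most $L$ steps upstream form an autonomous tree. Take $d_0=2\pi D_0(\varepsilon/2)$ and apply Theorem 2 with $\varepsilon/2$, so that now $\theta=(1+\varepsilon/2)/2\pi$. The squared distance between the two modified laws of $r_{\partial i}(s)$ is at most

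$$E_2(s)=\frac8\varepsilon e^{-s}\sum_{n\ge0}\frac{(\theta s/D)^n}{n!}\Big(\mathcal N_n(i)+\frac{\mathcal N_{n+1}(i)}{4D}\Big).$$

Equation (2) and the triangle inequality give

$$|\mathbb E_xr_i(T)-\mathbb E_{x'}r_i(T)|\le e^{-T}+\int_0^Te^{s-T}\big(2\sqrt{E_1(s)}+\sqrt{E_2(s)}\big)\,ds.$$

The right side does not depend on the gains or the initial states. For a neuron that is not good, the left side is at most one.

Since $d/4D\le2$ and $\theta d/D\le1-\varepsilon/4$, we have

$$\mathbb E_AE_1(s)\le(2s)^L/L!,\qquad \mathbb E_AE_2(s)\le(24/\varepsilon)e^{-\varepsilon s/4}.$$

Averaging over $i$ and using Jensen's inequality, we obtain

$$\limsup_{N\to\infty}\mathbb E_A\Delta(T)\le7\varepsilon^{-1/2}e^{-\varepsilon T/8}+2\sqrt{(2T)^L/L!}.$$

Let $L\to\infty$. ∎

## V. Lifetime of the two states at finite size

We show that the homogeneous excitatory network of [1] attains the constant $1/2\pi$. Heuristically, at strong coupling a neuron thresholds the average of its inputs, whose noise has variance $D/d$. The effective gain then has maximal slope $\sqrt{d/2\pi D}$, and bistability requires this slope to exceed one.

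Let $\mathcal H:\mathbb R\to[0,1]$ be Borel, with limits $0$ at $-\infty$ and $1$ at $+\infty$. This includes the gain function used in [1] and its average $\mathcal H_B$ for every external noise intensity $B$. Take

$$h_i=\mathcal H\Big(\frac\alpha d\sum_ja_{ij}r_j+\frac{1-\alpha}2\Big). \tag{16}$$

**Theorem 4.** *For each $\varepsilon\in(0,1)$ there are constants $y\in(0,1/4)$ and $c,C,d_0>0$, and a coupling $\alpha_0$ depending also on $\mathcal H$, with the following property. Let $d_0\le d\le N$, $D\le(1-\varepsilon)d/2\pi$ and $\alpha\ge\alpha_0$. With probability at least $1-C/N$, the directed Erdős–Rényi network with gains (16) satisfies*

$$\mathbb P_x\big(R(t)\ge\tfrac12+y\ \text{ for all }t\le T\big)\ge1-C(1+T)e^{-cN/D}$$

*for all $T\ge0$ and all $x\in[0,1]^N$ with mean at least $\frac12+2y$. The same bound holds for staying at or below $\frac12-y$ when the initial mean is at most $\frac12-2y$. Moreover, $\Delta(T)\ge4y-2C(1+T)e^{-cN/D}$.*

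*Proof.* *Step 1: constants.* Put $\sigma^2=(1-\varepsilon/2)/2\pi$. The slope of $\Phi(\cdot/\sigma)$ at zero exceeds one. We can therefore choose $0<\nu<y<1/4$ such that

$$(1-\nu)\,\Phi\big((2y-2\nu)/\sigma\big)\ge\tfrac12+2y+4\nu. \tag{17}$$

The function $\psi(u)=(1-\nu)\min\{1,(u-\nu)_+/\nu\}$ is nondecreasing and $\nu^{-1}$-Lipschitz. For large $\alpha$, both $\mathcal H(\frac12+\alpha u)$ and $1-\mathcal H(\frac12-\alpha u)$ are at least $\psi(u)$ for all $u$.

*Step 2: the wiring.* In this proof a bar denotes the average over neurons. We use only two properties of $A$:

$$\frac1N\sum_i\Big|\frac{(Am)_i}d-\bar m\Big|\le\frac{\varepsilon\nu^2}2\quad\text{for all }m\in[0,1]^N,\qquad\sum_j\Big(\sum_ia_{ij}\Big)^2\le3Nd^2. \tag{18}$$

For $s\in\{\pm1\}^N$ and $m\in\{0,1\}^N$, Bernstein's inequality shows that $\sum_{i,j}s_i(a_{ij}-d/N)m_j$ exceeds $4N\sqrt d$ with probability at most $e^{-24N/7}$. Take a union bound over the $4^N$ choices and use convexity in $m$. With probability at least $1-e^{-2N}$, the first expression in (18) is then at most $4/\sqrt d$ on the whole cube. This suffices for large $d_0$.

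The out-degrees are independent binomial variables with second moment at most $2d^2$ and fourth moment at most $15d^4$. By Chebyshev's inequality, the second property fails with probability at most $15/N$.

*Step 3: the noise.* Let $G_i=(\sqrt D/d)\sum_ja_{ij}z_j$, with $z$ as in Eq. (2). By (18) with $m=\mathbf 1$, all but a fraction $\nu$ of the neurons have $k_i\le(1+\varepsilon/2)d$. For these neurons, $G_i$ is an Ornstein–Uhlenbeck process of variance at most $\sigma^2$. Hence $\mathbb E\psi(2y+G_i(t))$ is at least the left side of Eq. (17).

Choose $t_0=t_0(\varepsilon)$ so small that the expected oscillation of such a process on any interval $J$ of length $t_0$ is at most $\nu^2$. Then

$$F_J=\frac1N\sum_i\psi\Big(2y+\inf_{t\in J}G_i(t)\Big)\qquad\text{satisfies}\qquad\mathbb EF_J\ge\tfrac12+2y+2\nu.$$

We use Gaussian concentration in the following form [17]. Suppose a functional $F$ changes by at most $K\|\phi\|_{L^2}$ when $W$ is shifted by $\int_0^\cdot\phi$. Then each of the events $\pm(F-\mathbb EF)\ge u$ has probability at most $e^{-u^2/2K^2}$.

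Such a shift changes $z_j(t)$ by at most $\|\phi_j\|_{L^2}$. By the second property in (18) and the Cauchy–Schwarz inequality, we may take $K=\nu^{-1}\sqrt{3D/N}$ for $F_J$. Thus

$$\mathbb P\big(F_J<\tfrac12+2y+\nu\big)\le e^{-\nu^4N/6D}.$$

The process $\sqrt N\bar z$ has the law of a single $z_j$. The same inequality therefore gives $\mathbb P(\sup_J\sqrt D|\bar z|>y)\le Ce^{-cN/D}$.

Cover $[0,T]$ by intervals of length $t_0$. Outside an event of probability $C(1+T)e^{-cN/D}$, every interval satisfies $F_J\ge\frac12+2y+\nu$ and $\sup_J\sqrt D|\bar z|\le y$.

*Step 4: confinement.* By Eq. (2), $m(t)\in[0,1]^N$ at all times. Suppose that $t\in J$ and $\bar m(t)\ge\frac12+2y-\nu^2/2$. Since $h_i\ge\psi\big((Am)_i/d-\frac12+G_i\big)$, the first property in (18) gives

$$\bar h(t)\ge F_J-\nu^{-1}\big(\nu^2/2+\varepsilon\nu^2/2\big)\ge\tfrac12+2y.$$

Now $d\bar m/dt=-\bar m+\bar h$ and $\bar m(0)\ge\frac12+2y$. By continuity, $\bar m\ge\frac12+2y$ throughout $[0,T]$. Hence $R=\bar m+\sqrt D\bar z\ge\frac12+y$.

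For the low state, repeat the argument with $1-h_i$, $1-\bar m$ and $-G_i$. The bound on $\Delta(T)$ follows by comparing $x=\mathbf 1$ with $x'=\mathbf 0$, since $\mathbb ER=\mathbb E\bar m$ and $\bar m\in[0,1]$. ∎

The construction also works under a strict limit on the in-degree. Delete all inputs of the neurons with $k_i>(1+\varepsilon)d$. This raises the first expression in (18) by at most $4/(\varepsilon\sqrt d)$ and does not raise the second. For large $d$, the proof therefore applies to a network of maximal in-degree at most $(1+\varepsilon)d$.

## VI. Summary and discussion

We have determined how much internal noise a network of bounded rate neurons can tolerate, asymptotically exactly for sparse directed random wiring of large degree and within a constant factor for arbitrary wiring. Among networks of large in-degree at most $d$, exponentially long-lived bistability is possible for $D\le(1-o(1))d/2\pi$ and impossible for $D>d/4$. Clustering, inhibition, heterogeneous weights and nonlinear dendritic integration are all covered by the upper bound. Together they can gain at most a factor $\pi/2+o(1)$ over uniform random excitation.

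This sharpens the distinction between the two noises drawn in [1]. External noise of any intensity, represented by the averaged gain, can be compensated by stronger coupling. Internal noise can be compensated only by a number of synapses per neuron proportional to its intensity. Since $D$ is the stationary variance of the noise part of a single rate, the fluctuations of a neuron may exceed the whole range of its drive by a factor of order $\sqrt d$, and by no more, while the population remains reliable.

We have not closed the gap between $1/2\pi$ and $1/4$ for arbitrary wiring. The same ratio separates the circuit bound of [8] from the formula threshold of [12] at large fan-in. Theorem 3 is also narrower than Theorem 1: it concerns expected rates, and it requires directed wiring of degree $N^{o(1)}$. Its proof uses the independence of the inputs of a neuron, which fails in the presence of shared inputs or reciprocal connections. Whether such motifs allow a network to tolerate strictly more noise than a random one remains open.

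## References

[1] V. Klinshov and I. Franović, Phys. Rev. E **92**, 062813 (2015); arXiv:1512.03561.

[2] A. Litwin-Kumar and B. Doiron, Nat. Neurosci. **15**, 1498 (2012).

[3] I. Franović and V. Klinshov, Chaos **28**, 023111 (2018).

[4] W. Maass and E. D. Sontag, Neural Comput. **11**, 771 (1999).

[5] P. Dai Pra and S. Rœlly, Markov Process. Related Fields **10**, 113 (2004).

[6] D. Lacker, L. C. Yeung, and F. Zhou, arXiv:2409.08882.

[7] J. von Neumann, in *Automata Studies* (Princeton University Press, 1956), p. 43.

[8] W. S. Evans and L. J. Schulman, IEEE Trans. Inf. Theory **45**, 2367 (1999).

[9] D. A. Dawson, Stochastic Process. Appl. **3**, 137 (1975).

[10] Y. Polyanskiy and Y. Wu, in *Convexity and Concentration* (Springer, 2017); arXiv:1508.06025.

[11] B. Hajek and T. Weller, IEEE Trans. Inf. Theory **37**, 388 (1991).

[12] W. S. Evans and L. J. Schulman, IEEE Trans. Inf. Theory **49**, 3094 (2003).

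[13] A. Makur, E. Mossel, and Y. Polyanskiy, IEEE Trans. Inf. Theory **66**, 780 (2020); arXiv:1811.03946.

[14] R. L. Wolpert and M. S. Taqqu, Signal Process. **85**, 1523 (2005).

[15] O. E. Barndorff-Nielsen, Braz. J. Probab. Stat. **25**, 294 (2011).

[16] E. Abbe and E. Boix-Adserà, Ann. Appl. Probab. **30**, 1066 (2020).

[17] M. Ledoux, *Isoperimetry and Gaussian Analysis*, in Lecture Notes in Mathematics **1648** (Springer, 1996), p. 165.
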